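# A Short Proof of the Characterization of Linkage-Based Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman and Ben-David (2016) characterize linkage-based hierarchical clustering by locality and outer consistency. We give a short proof in which the linkage function is an explicit formula: a weighted count of the data sets that the algorithm, given them as far-away additional input, finishes before it joins the two clusters. The original definitions need care. Taken literally, they make the theorem true but vacuous, and we prove that literal statement as well. Our main argument uses adjusted definitions under which single, average and complete linkage all qualify.

## 1. Introduction

A clustering algorithm can be described by the steps it performs or by properties of its output. The second kind of description lets a user compare methods whose implementations have nothing in common. Ackerman and Ben-David (2016, Theorem 10) give such a description of linkage-based algorithms, which build a dendrogram by repeatedly merging the closest clusters. They identify these as the hierarchical algorithms that are *local* and *outer consistent*.

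The hard direction is to recover a linkage function from the two properties. The original proof introduces two relations on pairs of clusters, checks their compatibility, excludes cycles, embeds the resulting order in the reals, and obtains monotonicity by a case analysis. This takes seven lemmas.

In this paper, we write the linkage function down. To measure how far apart $A$ and $B$ are, we place another data set far from both and ask whether the algorithm finishes it before joining $A$ to $B$. The linkage value is a weighted count of the data sets for which it does. Three short lemmas show that this works, with no need for transitivity, acyclicity or an embedding theorem.

We make three adjustments to the printed definitions.

1. **Ties.** Tied merges may share a cluster. With the printed requirement of binary trees, both classes in the theorem are empty.
2. **Locality.** We restrict the data only to unions of clusters that are present at the same time, and we specify how tied merges restrict. The printed condition allows arbitrary disjoint clusters, and it fails for average and complete linkage even without ties.
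3. **Countability.** Distances are algebraic numbers. The original paper assumes a countable range for the linkage function, but its embedding lemma needs a countable domain.

Section 5 proves the characterization in this setting and shows why the adjustments are needed. Section 6 shows that, apart from one case concerning ties, our hypotheses follow directly from the printed ones. It then proves the theorem exactly as printed.

## 2. Previous Work

The characterization first appeared in Ackerman and Ben-David (2011), following a partitional version by Ackerman, Ben-David and Loker (2010). Outer consistency is a weakening of the consistency axiom of Kleinberg (2003). We know of no proof of the hierarchical theorem other than that of its authors. We take from them the framework and the idea of using richness to put copies of data sets side by side. Our proof of the easy direction is essentially theirs.

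Our tie rule, which unites connected components of the graph of closest pairs, is used by Carlsson and Mémoli (2010) and Martínez-Pérez (2013). Kuroda et al. (2026) observe that binary hierarchies are incompatible with permutation invariance. We use that observation in Section 6, with an extra step because the printed invariance requirement is weaker than theirs.

Two ingredients come from choice theory. Summing weights $2^{-n}$ over a countable family of benchmarks is a standard way to construct a utility function (see Rader, 1963). Our treatment of tied merges in the locality condition parallels the choice axiom of Arrow (1959).

## 3. Definitions

A *data set* $(X,d)$ is a nonempty finite set with a symmetric function $d$ on $X\times X$ that vanishes on the diagonal and takes non-negative algebraic values. Subsets inherit $d$, and we omit $d$ when it is clear. An *isomorphism* is a distance-preserving bijection. There are countably many data sets up to isomorphism.

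A *clustering* $C$ of $X$ is a partition of $X$. It *separates* $A$ from $B$ if none of its clusters meets both. A distance function $d'$ is *$(C,d)$-outer-consistent* if $d'=d$ within the clusters of $C$ and $d'\ge d$ between them.

**Definition 1 (Dendrogram)** A *dendrogram* over $X$ is a sequence $(E_1,\dots,E_r)$, with associated clusterings $C_0,\dots,C_r$, such that:

1. $C_0$ consists of the singletons, and $C_r=\{X\}$;
2. $E_m$ is a nonempty set of unordered pairs of distinct clusters of $C_{m-1}$, called the *merges at level $m$*;
3. $C_m$ is obtained by uniting the clusters in each connected component of the graph $(C_{m-1},E_m)$.

The *clusters* of the dendrogram are the members of $C_0,\dots,C_r$. Any two are nested or disjoint. The *level* $\eta(A)$ of a cluster $A$ is the least $m$ with $A\in C_m$, and the *$A$-cut* is $C_{\eta(A)}$. For $Y\subseteq X$, we write $E_m|Y$ for the set of pairs in $E_m$ with both members contained in $Y$.

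A dendrogram is *binary* if no two merges at the same level share a cluster. Binary dendrograms are exactly the trees with levels used by Ackerman and Ben-David (2016), and the two notions of $A$-cut agree.

## 4. Hierarchical and Linkage-Based Algorithms

### 4.1 Hierarchical Algorithms

**Definition 2 (Hierarchical function)** A *hierarchical function* $F$ assigns a dendrogram to every data set, subject to two conditions.

1. *Representation independence:* every isomorphism from $(X,d)$ to $(X',d')$ carries $F(X,d)$ to $F(X',d')$.
2. *Richness:* the distance functions of any pairwise disjoint data sets $X_1,\dots,X_k$ have a common extension $d$ such that each $X_i$ is a cluster of $F(\bigcup_i X_i,d)$.

The original definition also includes scale invariance. We never use it, so our results hold whether or not it is imposed.

### 4.2 Linkage-Based Algorithms

**Definition 3 (Linkage function)** A *linkage function* assigns a non-negative real number $\ell(A,B,d)$ to each unordered pair of disjoint nonempty sets $A,B$ and distance function $d$ on $A\cup B$. It must be invariant under isomorphisms. It must also be *monotonic*: $\ell(A,B,d')\ge\ell(A,B,d)$ whenever $d'$ is $(\{A,B\},d)$-outer-consistent.

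The range of a linkage function is automatically countable.

**Definition 4 (Linkage-based function)** A hierarchical function $F$ is *linkage-based* if there is a linkage function $\ell$ such that, in every $F(X,d)$, each $E_m$ is exactly the set of pairs of distinct clusters of $C_{m-1}$ that minimize $\ell$.

Single, average and complete linkage take $\ell$ to be the minimum, mean and maximum distance between $A$ and $B$. Each defines a hierarchical function. For richness, make all distances between the $X_i$ larger than all distances within them.

### 4.3 Locality

Locality says that discarding some of the current clusters does not affect the history of the others, or the merges about to be made among them.

**Definition 5 (Locality)** $F$ is *local* if, whenever $F(X,d)=(E_1,\dots,E_r)$, $1\le m\le r$, and $Y$ is a nonempty union of clusters of $C_{m-1}$, the dendrogram $F(Y,d)$ begins with the nonempty terms of $E_1|Y,\dots,E_m|Y$, in this order.

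Taking $m=\eta(Y)$ for a non-singleton cluster $Y$ gives the following consequence, which is trivial for singletons.

> **(S)** If $Y$ is a cluster of $F(X,d)$, then $F(Y,d)$ consists of the nonempty terms of $E_1|Y,\dots,E_r|Y$.

The printed version of locality allows any family of disjoint clusters of $F(X,d)$. It asks that they reappear, with the same sub-dendrograms and relative levels, when $F$ is run on their union. For a family of one cluster, this is (S).

### 4.4 Outer Consistency

This property is unchanged from the original.

**Definition 6 (Outer consistency)** $F$ is *outer consistent* if, whenever $A$ is a cluster of $F(X,d)$ with $A$-cut $C$ and $d'$ is $(C,d)$-outer-consistent, $A$ is also a cluster of $F(X,d')$ with $A$-cut $C$.

## 5. Main Result

**Theorem 7** *The linkage-based functions are exactly the hierarchical functions that are both local and outer consistent.*

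### 5.1 From the Two Properties to a Linkage Function

Let $F$ be a local, outer-consistent hierarchical function.

**Lemma 8** *Let $P$ and $R$ be disjoint data sets. If all distances between $P$ and $R$ are sufficiently large, then both are clusters of $F(P\cup R)$.*

**Proof** Richness gives one choice of these distances for which both are clusters. Say $\eta(P)\ge\eta(R)$. Then the $P$-cut is $\{P,R\}$, and outer consistency preserves it under any increase of the distances between $P$ and $R$. ∎

Write $P\oplus_M R$ for the disjoint union of $P$ and a copy of $R$, with every distance between the two parts equal to $M$.

**Definition 9** A data set $R$ *precedes* $(A,B,d)$ if, for all sufficiently large $M$, the $R$-cut of $F((A\cup B,d)\oplus_M R)$ separates $A$ from $B$. Let $R_1,R_2,\dots$ list all data sets up to isomorphism, and put

$$\ell_F(A,B,d)=\sum_{n\,:\;R_n\text{ precedes }(A,B,d)}2^{-n}.$$

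The $R$-cut in this definition exists by Lemma 8.

**Lemma 10** *$\ell_F$ is a linkage function.*

**Proof** By representation independence, precedence depends only on the isomorphism types of $R$ and $(A,B,d)$. So $\ell_F$ is invariant.

Suppose that $R$ precedes $(A,B,d)$ and that $d'$ is obtained by increasing distances between $A$ and $B$. For large $M$, the $R$-cut separates $A$ from $B$, so only distances between its clusters have increased. By outer consistency the $R$-cut is unchanged. Thus $R$ precedes $(A,B,d')$, and $\ell_F$ is monotonic. ∎

**Lemma 11** *If $F(X,d)=(E_1,\dots,E_r)$, then each $E_m$ is exactly the set of pairs of distinct clusters of $C_{m-1}$ that minimize $\ell_F$.*

**Proof** Let $\{A,B\}\in E_m$, and let $\{S,T\}$ be any pair of distinct clusters of $C_{m-1}$. The two pairs may overlap. We show the following.

1. Every data set that precedes $(A,B)$ also precedes $(S,T)$.
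2. If $\{S,T\}\notin E_m$, then a copy of $A\cup B$ precedes $(S,T)$ but not $(A,B)$.

These give $\ell_F(A,B)\le\ell_F(S,T)$, with strict inequality when $\{S,T\}\notin E_m$, as required.

Fix a data set $R$. Take any $M$ large enough for Lemma 8 to apply to all three of

$$\mathcal D=F(X\oplus_M R),\qquad \mathcal D_{AB}=F((A\cup B)\oplus_M R),\qquad \mathcal D_{ST}=F((S\cup T)\oplus_M R).$$

Since $X$ and $R$ are clusters of $\mathcal D$, every merge before its last level lies inside $X$ or inside $R$. By (S), the merges inside $X$ are $E_1,\dots,E_r$, in this order. Let $j$ be the level of $\mathcal D$ that carries out $E_m$, and let $\rho$ be the level of $R$ in $\mathcal D$.

Both $A\cup B\cup R$ and $S\cup T\cup R$ are unions of clusters present in $\mathcal D$ at level $j-1$. By locality, $\mathcal D_{AB}$ and $\mathcal D_{ST}$ begin by repeating the merges that $\mathcal D$ makes inside these sets at levels $1,\dots,j$. The repeated merges from levels below $j$ join neither $A$ to $B$ nor $S$ to $T$. Those from level $j$ join $A$ to $B$ in $\mathcal D_{AB}$, and they join $S$ to $T$ in $\mathcal D_{ST}$ only if $\{S,T\}\in E_m$. Therefore:

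- **(a)** The $R$-cut of $\mathcal D_{AB}$ separates $A$ from $B$ if and only if $\rho<j$.
- **(b)** The $R$-cut of $\mathcal D_{ST}$ separates $S$ from $T$ if $\rho<j$, and also if $\rho=j$ and $\{S,T\}\notin E_m$.

These hold for every large $M$, which proves claim 1.

For claim 2, let $R$ be a copy of $A\cup B$. Exchanging the two halves is an automorphism of $(A\cup B)\oplus_M R$, so $R$ and $A\cup B$ have the same level in $\mathcal D_{AB}$. The cluster $A\cup B$ is completed by the merges repeated from level $j$, and hence so is $R$. Thus $\rho=j$ for every large $M$, and (a) and (b) give the claim. ∎

By Lemmas 10 and 11, $F$ is linkage-based.

### 5.2 From a Linkage Function to the Two Properties

Let $F$ be linkage-based with linkage function $\ell$, and let $F(X,d)=(E_1,\dots,E_r)$.

**Lemma 12** *$F$ is local.*

**Proof** Let $Y$ be a union of clusters of $C_{m-1}$. Suppose, for some $j\le m$, that the run on $Y$ has reached the clusters of $C_{j-1}$ contained in $Y$. This holds for $j=1$.

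If $E_j|Y$ is nonempty, it is exactly the set of minimizing pairs among these clusters, so it is the next term of $F(Y,d)$. If it is empty, we take no step. When $j<m$, no pair of $E_j$ has exactly one member in $Y$, so in both cases the run has now reached the clusters of $C_j$ contained in $Y$. Induction on $j$ finishes the proof. ∎

**Lemma 13** *$F$ is outer consistent.*

**Proof** Let $A$ be a cluster of level $m$, and let $d'$ be $(C_m,d)$-outer-consistent. Suppose that the run on $d'$ has reached $C_{j-1}$, where $j\le m$. Each pair of $E_j$ lies inside a cluster of $C_m$, so its linkage value is unchanged. By monotonicity, no pair of clusters of $C_{j-1}$ has a smaller value than before. The set of minimizers is therefore still $E_j$.

By induction, $F(X,d')$ begins with $E_1,\dots,E_m$. So it contains $A$, and its $A$-cut is $C_m$. ∎

This completes the proof of Theorem 7.

### 5.3 Necessity of the Adjustments

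Theorem 18 below shows why we allow non-binary dendrograms. The following examples account for the restriction on locality and for countability.

**Example 14** Run average or complete linkage on the points $0,6,11,15$ of the real line. Both form $\{11,15\}$ and then $\{0,6\}$. So $\{0,6\}$ and $\{11\}$ are disjoint clusters of the dendrogram. On their union, both algorithms first form $\{6,11\}$, and $\{0,6\}$ never appears.

No ties occur in these runs. Hence, under any tie convention that admits one of these algorithms, linkage-based functions need not be local in the printed sense. Lemma 21 of Ackerman and Ben-David (2016) would then be false.

**Example 15** Allow all real distances. Let $F$ merge the pairs for which (minimum distance, maximum distance) is lexicographically least. This is a scale-invariant hierarchical function. It is local and outer consistent, because the proofs in Section 5.2 use only the order of the linkage values.

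Suppose that a real-valued $\ell$ generates $F$. For $1<p\le q$, let $f(p,q)=\ell(\{a,a'\},\{b\},d)$, where $d(a,a')=1$, $d(a,b)=p$ and $d(a',b)=q$. Running $F$ on two such data sets placed far apart shows that

$$f(p,p)<f(p,p+1)<f(p',p')\qquad\text{whenever }1<p<p'.$$

This gives uncountably many disjoint nonempty open intervals, which is impossible.

## 6. The Original Formulation

The printed setting has real distances, binary dendrograms, scale invariance, and the version of locality described at the end of Section 4.3. Its representation independence is *weak*: for isomorphic data sets, it asks only that some isomorphism carry one dendrogram to the other. Richness, outer consistency and linkage-based functions are defined as above.

We first check that Definitions 2 and 5 have not assumed the difficulty away. The next lemma holds for real or algebraic distances, and for binary or general dendrograms.

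**Lemma 16** *Suppose that $F$ is rich, outer consistent and weakly representation independent, and satisfies (S). Then:*

1. *$F$ is representation independent in the sense of Definition 2.*
2. *The conclusion of Definition 5 holds, except possibly when $E_m$ contains both a pair inside $Y$ and a pair with exactly one member in $Y$.*

**Proof** The proof of Lemma 8 uses only richness and outer consistency, so that lemma applies.

For part 1, let $\phi:X\to X'$ be an isomorphism, where we may assume $|X|\ge2$. Add a point $w$ to $X$ and a point $w'$ to $X'$. Choose the distances $d(w,x)=d'(w',\phi(x))$ to be distinct, larger than the diameter of $X$, and large enough that $X$ and $X'$ are clusters. The only isomorphism between the enlarged data sets is the extension of $\phi$, so it carries one dendrogram to the other. By (S), $\phi$ carries $F(X)$ to $F(X')$.

For part 2, assume $Y\ne X$. Suppose first that no pair of $E_m$ has exactly one member in $Y$, so that $Y$ is a union of clusters of $C_m$. Obtain $d'$ by increasing the distances between $Y$ and $X\setminus Y$ until $Y$ is a cluster of $F(X,d')$.

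By outer consistency, every cluster of level at most $m$ in $F(X,d)$ is a cluster of $F(X,d')$ with the same cut. By (S), the two dendrograms have the same merges inside each member of $C_m$. These merges occur in the same order, since the clusters they create have the same cuts. Hence $F(X,d')$ begins with $E_1,\dots,E_m$, and applying (S) to its cluster $Y$ gives the conclusion.

If instead $E_m|Y$ is empty, use the same argument with $m-1$ in place of $m$. ∎

The exceptional case in part 2 affects only how ties are resolved.

**Corollary 17** *Assume the hypotheses of Lemma 16, with algebraic distances. At every level whose merges share no cluster, each merged pair minimizes $\ell_F$, and each minimizing pair has a member that is merged at that level.*

**Proof** Lemma 10 does not use locality. In the proof of Lemma 11, locality is needed for (S), for $A\cup B\cup R$ through level $j$, and for $S\cup T\cup R$ through level $\rho$ when $1\le\rho\le j$.

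The second use is not exceptional, because no other pair of $E_m$ contains $A$ or $B$. The third is not exceptional if $\rho<j$, or if neither $S$ nor $T$ belongs to a pair of $E_m$. So claim 1 holds for every pair $\{S,T\}$, and claim 2 holds whenever neither $S$ nor $T$ is merged at level $m$. ∎

The exact statement of Definition 4 does need the exceptional case. To see this, modify single linkage so that $E_m$ lists every pair of clusters of $C_{m-1}$ lying in a common cluster of $C_m$. The hypotheses of Lemma 16 still hold. Yet on $\{0,1,2,10,12\}$, the set $E_1$ pairs $0$ with $2$ and does not pair $10$ with $12$, although these pairs are isomorphic.

Finally, we prove the original statement with no change to its definitions.

**Theorem 18** *In the printed setting, the class of linkage-based functions equals the class of local, outer-consistent hierarchical functions. Both classes are empty.*

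**Proof** Let $X$ consist of three points at mutual distance $1$, and consider the first level $E_1$ of $F(X)$.

If $F$ is linkage-based, the three pairs of singletons have the same linkage value, so all three belong to $E_1$.

If $F$ is local and outer consistent, it satisfies (S). By part 1 of Lemma 16, the nonempty set $E_1$ is invariant under all permutations of $X$. Again it contains all three pairs.

In either case $F(X)$ is not binary, a contradiction. ∎

## 7. Conclusions

A local, outer-consistent algorithm reveals a linkage function through its behaviour on far-away additional data. Outer consistency makes this function monotonic, and locality shows that the merged pairs minimize it. A copy of a merged pair then shows that no other pair does. With ties, locality and countability handled as above, the characterization of Ackerman and Ben-David covers single, average and complete linkage, and it does not require scale invariance.
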